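# Rounding positive semidefinite matrices to low precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed precision algorithms such as the single-pass Nyström method take as input a matrix that is both stored in low precision and positive semidefinite. Entrywise rounding does not preserve semidefiniteness, and we determine what it costs to have both properties. For matrices of large order $n$ and unit roundoff $u$, the best possible worst-case entrywise error is of order $\min\{(u\log n)^{1/3},1\}$. Semidefiniteness thus costs two thirds of the significand, and no fixed format suffices for all $n$.

The spectrum can be preserved much more accurately. We give a single-pass algorithm that rounds $A$ to an exactly semidefinite matrix on a grid of spacing $h$. With $\mu=nh$ and $\ell=\log_2\det(I+A/\mu)$, the output has rank at most $4\ell$, expected spectral norm error $O(\mu)$, and expected trace norm error $O(\mu\ell)$. A matching lower bound for the trace norm holds for every spectral decay, even if semidefiniteness is not required.

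## 1. Introduction

We study the approximation of a symmetric positive semidefinite (SPSD) matrix $A\in\mathbb R^{n\times n}$ by a matrix $\widehat A$ such that

$$\widehat A\in\mathbb F^{n\times n}\quad\text{and}\quad \widehat A\text{ is SPSD},\tag{1.1}$$

where $\mathbb F$ is a set of floating-point numbers with unit roundoff $u$. Condition (1.1) is the input assumption in the analysis of the mixed precision Nyström method by Carson and Daužickaitė [7]. It is a restrictive assumption. The matrices worth approximating have many eigenvalues near zero, and rounding the entries can make these negative. Carson and Daužickaitė end their paper by asking for a way to bring a matrix into a low precision format that retains semidefiniteness and the shape of the spectrum without extra passes over the data.

The usual approach is to scale the matrix into range [14], and to shift the diagonal so that definiteness survives rounding [13]. The shift must cover the norm of the rounding error, and it affects all $n$ eigenvalues. Entrywise rounding is itself known to fill in the tail of the spectrum [4, 11, 17]. Alternatively, one can round a factor of $A$, as is done when compressing inner products [2], but the factor can then carry only half of the digits. Tropp [19] represents positive definite matrices using integer vectors, but with real weights. The recent stability analysis of the Nyström method in [6] concerns the arithmetic performed on a given SPSD input. We know of no earlier work that determines the best accuracy attainable under (1.1).

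Our contributions are the following.

* We prove a cube-root law for the entrywise error (Theorem 4.1). For large $n$, accuracy $\epsilon$ under (1.1) requires $3\log_2(1/\epsilon)+\log_2\log n+O(1)$ significand bits, and this number suffices. For $n\le 1/u$, stochastic rounding with a diagonal shift is optimal.
* We introduce a rounding scheme that preserves semidefiniteness exactly, keeps the rank low, avoids overflow and underflow, and needs one pass over $A$ (Theorem 2.1 and Corollary 2.2). Table 1 compares it with the standard approaches.
* We show that its trace norm error, which is a log-determinant, is optimal up to a constant factor (Theorems 3.2 and 3.3).

| Method | Rank of $\widehat A$ | Spectral norm error | Trace norm error |
|---|---|---|---|
| Round the entries and shift | $n$ | $un^{1/2}$ | $un^{3/2}$ |
| Round a factor | $r$ | $u^{1/2}n$ | $(ur)^{1/2}n$ |
| Algorithm 2.1 | $r\log(1/u)$ | $un$ | $unr\log(1/u)$ |

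*Table 1. Upper bounds, up to constants, for a matrix of rank $r\le 1/u$ with unit diagonal and $n\ge r\log(1/u)$. All three methods use stochastic rounding.*

Section 2 presents the algorithm and its analysis, and Section 3 proves the lower bounds in the trace norm. The entrywise error is treated in Section 4, and Section 5 states what remains open. Two longer proofs are given in the appendices.

## 2. Rounding that preserves the spectrum

### 2.1. Setting

Let $u\le 1/4$ be a power of two and $\mathbb F=\{k2^j: k,j\in\mathbb Z,\ |k|\le 1/u\}$. We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius, trace and entrywise maximum norms. Vector norms are Euclidean. We often use $\|PQ^T\|_*\le\|P\|_F\|Q\|_F$. Conversely, the SVD factors any matrix as $E=PQ^T$ with $\|P\|_F^2=\|Q\|_F^2=\|E\|_*$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

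Stochastic rounding $\mathrm{SR}(s)$ returns $\lfloor s\rfloor$ or $\lceil s\rceil$, with mean $s$. It is applied entrywise, and all roundings are independent. An $n\times D$ matrix $\Xi$ with independent centred entries in $[-1,1]$ satisfies

$$\mathbb E\|\Xi\|_2^2\le C(n+D),\tag{2.1}$$

and the same holds for a symmetric matrix with independent entries on and above the diagonal [21, Section 4.4].

We first round to a grid $h\mathbb Z$. For an SPSD matrix $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, set

$$a=\max_iA_{ii},\qquad \mu=nh,\qquad \ell=\log_2\det(I+A/\mu)=\sum_j\log_2(1+\lambda_j/\mu).$$

By (2.1), symmetric stochastic rounding followed by the shift $h\lceil Cn^{1/2}\rceil I$ gives, with probability at least $1/2$, an SPSD grid matrix with

$$\|A-\widehat A\|_{\max}\le\|A-\widehat A\|_2\le Chn^{1/2},\qquad \|A-\widehat A\|_*\le C\mu n^{1/2}.\tag{2.2}$$

Our aim is to replace $n^{1/2}$ in the last bound by $\ell$. The trace norm is the natural measure here, because the Nyström error is governed by the sum of the trailing eigenvalues; see (2.5).

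### 2.2. Digit rounding

We expand each column of a factor of $A$ in signed binary digits. In the outer product of the column with itself, we discard the products of digits that fall below the grid. The discarded coefficients form a matrix of norm less than one, however many digits there are. Semidefiniteness can therefore be restored by adding the identity *in the space of digits*, whose dimension does not grow with $n$. Splitting factors into digits and dropping small partial products are familiar devices [8, 18]. What we add is this repair and its analysis.

> **Algorithm 2.1** (digit rounding).
>
> **Input:** $h>0$ and orthogonal vectors $x^{(1)},x^{(2)},\ldots\in\mathbb R^n$ with $A=h\sum_jx^{(j)}(x^{(j)})^T$.
>
> **Output:** an SPSD matrix $\widehat A\in h\mathbb Z^{n\times n}$.
>
> For each $x=x^{(j)}$ with $t=\|x\|^2/n>1$:
>
> 1. Set $b=\lceil\log_4t\rceil$ and $y_l=\mathrm{SR}(2^lx)$ for $l=-b,\dots,b$.
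> 2. Set $z_{-b}=y_{-b}$ and $z_l=y_l-2y_{l-1}$ for $l>-b$. Let $Z_j=[z_{-b},\dots,z_b]$.
> 3. Let $G_j=I+G'$, where $G'_{ll'}=2^{-l-l'}$ if $l+l'\le0$, and $G'_{ll'}=0$ otherwise.
>
> Return $\widehat A=h\sum_jZ_jG_jZ_j^T$, with the sum over these $j$.

### 2.3. Error bound

**Theorem 2.1.** *For every SPSD matrix $A$ and every $h>0$, the output of Algorithm 2.1 is SPSD, belongs to $h\mathbb Z^{n\times n}$, and satisfies*

$$\operatorname{rank}\widehat A\le4\ell,\qquad\|\widehat A\|_{\max}\le24a,\qquad\|A-\widehat A\|_*\le35\mu\ell .$$

*Moreover, $\mathbb E\|A-\widehat A\|_2\le C\mu(1+\ell/n)$.*

To obtain (1.1), take $h$ to be the smallest power of two with $h\ge24ua$. Then $\widehat A/h$ has integer entries of magnitude at most $1/u$. In the IEEE formats these are stored exactly, with no overflow or underflow.

With this $h$, the quantity $\ell$ is bounded independently of $n$. It is at most $r\log_2(1/u)$ if $A$ has rank $r$. It is $O(\log^2(1/u))$ if $\lambda_j\le na2^{-j}$, and $O_\beta(u^{-1/\beta})$ if $\lambda_j\le naj^{-\beta}$ with $\beta>1$.

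*Proof.* We analyse one vector and then sum the contributions. By scaling we may take $h=1$, so that $\mu=n$ and the numbers $t$ are the ratios $\lambda_j/\mu$.

*Part 1. One vector.* Let $t>1$ and drop the index $j$. Since $4^{b-1}<t\le4^b$, we have

$$2^{-b}\|x\|\le n^{1/2},\qquad 1\le b<t,\qquad b\le\tfrac32\log_2(1+t).$$

Write $y_l=2^lx+\xi_l$, where the entries of $\xi_l$ have magnitude less than one. Let $v=(2^{-l})_{l=-b}^b$. The sum $Zv$ telescopes to

$$\widetilde x:=Zv=2^{-b}y_b=x+2^{-b}\xi_b .$$

The matrices $Z$ and $G$ have integer entries. Also $G=vv^T+I-H$, where $H_{ll'}=2^{-l-l'}$ for $l+l'>0$ and $H_{ll'}=0$ otherwise. The matrix $H$ is symmetric and nonnegative with row sums below one, so $0\preceq I-H\preceq2I$. Hence

$$ZGZ^T=\widetilde x\widetilde x^T+Z(I-H)Z^T\tag{2.3}$$

is an integer SPSD matrix. Its rank is at most $2b+1\le4\log_2(1+t)$.

For $l>-b$, the entries of $z_l=\xi_l-2\xi_{l-1}$ are integers of magnitude less than three. Row $i$ of $Z$ therefore has squared norm at most $8b+2+2\cdot4^{-b}x_i^2$, and $\|Z\|_F^2\le(8b+4)n$. Furthermore,

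$$\widetilde x\widetilde x^T-xx^T=2^{-b}(x\xi_b^T+\xi_bx^T)+4^{-b}\xi_b\xi_b^T.\tag{2.4}$$

It follows that

$$\|ZGZ^T-xx^T\|_*\le\left(2+\tfrac14+16b+8\right)n\le35n\log_2(1+t),$$

$$(ZGZ^T)_{ii}\le\left(2x_i^2+\tfrac12\right)+\left(16b+4+x_i^2\right)\le3x_i^2+21t .$$

*Part 2. The sum.* A discarded vector has $t\le1$ and contributes $nt\le n\log_2(1+t)$ to the trace norm error. Summation gives the bounds on the rank and the trace norm. It also gives $\widehat A_{ii}\le3A_{ii}+21\operatorname{tr}(A)/n\le24a$, which bounds all entries because $\widehat A$ is SPSD.

For the spectral norm, collect all the vectors $\xi_l$ in a matrix $\Xi$ with at most $4\ell$ columns, and all the vectors $2^{-b}x$ in a matrix $S$. By orthogonality, $\|S\|_2\le n^{1/2}$ and the discarded part of $A$ has norm at most $n$. The concatenation of the $Z_j$ has norm at most $\|S\|_2+3\|\Xi\|_2$. Summing (2.3) and (2.4) gives

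$$\|A-\widehat A\|_2\le n+2\|S\|_2\|\Xi\|_2+\|\Xi\|_2^2+2(\|S\|_2+3\|\Xi\|_2)^2,$$

and (2.1) completes the proof. ∎

### 2.4. A single-pass version

The eigenvectors of $A$ are not needed. Let $\Omega\in\mathbb R^{n\times k}$ be standard Gaussian, and let $A_N=A\Omega(\Omega^TA\Omega)^\dagger(A\Omega)^T$ be the Nyström approximation. One pass over $A$ yields both $A\Omega$ and $a$. We treat this pass and the eigendecomposition of $A_N$ as exact working precision computations. Errors in them could not destroy semidefiniteness, since (2.3) holds for any input vector.

**Corollary 2.2.** *Let $2\ell+5\le k\le n$, and apply Algorithm 2.1 to $A_N$. The output is an SPSD matrix in $h\mathbb Z^{n\times n}$ with rank at most $4\ell$ and entries of magnitude at most $24a$, and*

$$\mathbb E\|A-\widehat A\|_2\le C\mu,\qquad\mathbb E\|A-\widehat A\|_*\le37\mu\ell .$$

*Proof.* We have $A_N=A^{1/2}\Pi A^{1/2}$, where $\Pi$ is the orthogonal projector onto the range of $A^{1/2}\Omega$. Thus $0\preceq A_N\preceq A$, and replacing $A$ by $A_N$ increases neither $a$ nor $\ell$. The error $A-A_N$ also decreases as columns are added to $\Omega$. It therefore suffices to bound it for $k=2r+1$, where $r=\max\{2,\lceil\ell\rceil\}$. For this $k$, the bounds of [20, Theorem 4.1] and [12] (the latter is restated in [7, Section 2]) give

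$$\mathbb E\|A-A_N\|_*\le2\sum_{j>r}\lambda_j,\qquad\mathbb E\|A-A_N\|_2\le3\lambda_{r+1}+\frac{4e^2}{r}\sum_{j>r}\lambda_j .\tag{2.5}$$

At most $\ell$ eigenvalues exceed $\mu$. Hence $\lambda_{r+1}\le\mu$ and $\sum_{j>r}\lambda_j\le\mu\ell$. The result follows from Theorem 2.1 and the triangle inequality. ∎

## 3. Optimality in the trace norm

Let $\chi(s)=\exp(2\pi\mathrm is)$. If $M+E$ is an integer matrix, then $\chi(M_{ij})\chi(E_{ij})=1$ for all $i,j$. For a Gram matrix $M$ the first factor is a Fourier kernel. We show that a matrix $E$ of small trace norm cannot cancel its oscillation. The argument is related to the factorization norm method in communication complexity [16].

### 3.1. A preliminary result

For a probability measure $\nu$ and a bounded kernel $T(x,y)$, let $\|T\|_\nu$ be the norm of the associated integral operator on $L^2(\nu)$.

**Lemma 3.1.** *Let $(x,p,\alpha)$ and $(y,q,\beta)$ be independent random triples, with $p,q\in\mathbb R^r$ and $\alpha,\beta\in\{0,1\}$. Let $x$ and $y$ have densities $f$ and $g$ with respect to $\nu$. Suppose that $\alpha=1$ implies $\|p\|^2\le R$ and $f(x)\le D$, and that $\beta=1$ implies $\|q\|^2\le R$ and $g(y)\le D$. Then*

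$$\left|\mathbb E\,\alpha\beta\,T(x,y)\chi(p^Tq)\right|\le\|T\|_\nu\,De^{2\pi R}.$$

*Proof.* For a multi-index $\kappa$, put $\phi_\kappa(p)=((2\pi)^{|\kappa|}/\kappa!)^{1/2}p^\kappa$. Then

$$\chi(p^Tq)=\sum_\kappa\mathrm i^{|\kappa|}\phi_\kappa(p)\phi_\kappa(q),\qquad\sum_\kappa\phi_\kappa(p)^2=e^{2\pi\|p\|^2}.$$

Let $F_\kappa(x)=f(x)\mathbb E[\alpha\phi_\kappa(p)\mid x]$, and define $G_\kappa(y)$ in the same way. The expectation in the lemma has magnitude at most $\|T\|_\nu\sum_\kappa\|F_\kappa\|_{L^2(\nu)}\|G_\kappa\|_{L^2(\nu)}$. By Jensen's inequality,

$$\sum_\kappa\|F_\kappa\|^2_{L^2(\nu)}\le e^{2\pi R}\int_{f\le D}f^2\,d\nu\le De^{2\pi R}.$$

The same holds for $G_\kappa$, and the Cauchy–Schwarz inequality gives the claim. ∎

### 3.2. Prescribed spectra

The next theorem shows that the log-determinant in Theorem 2.1 is the right quantity for every spectral decay. The approximant $K$ need not be semidefinite, symmetric, or of low rank.

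**Theorem 3.2.** *Let $t_1\ge\dots\ge t_d>0$ and $h>0$. There are an order $n$ and an SPSD matrix $A$ of rank $d$, with $t_j/2\le\lambda_j/\mu\le t_j$ for $j\le d$, such that*

$$\|A-K\|_*\ge\mu(\ell-3)/73\qquad\text{for all }K\in h\mathbb Z^{n\times n}.$$

*If $h=u$ and $\sum_jt_j\le1/(3u)$, the same lower bound holds for $\|A+2\mathbf 1\mathbf 1^T-K\|_*$ and all $K\in\mathbb F^{n\times n}$.*

*Proof. Part 1. The matrix.* For each $t=t_j$ we choose a finite set $\mathcal X_j\subset\mathbb R$, with the uniform measure, that has mean zero and variance $t'\in[t/2,t]$. We also choose a symmetric kernel $\Psi_j$ of norm one that fixes constants, such that $\chi(xy)\Psi_j(x,y)$ has norm at most $(1+t')^{-1/2}$.

If $t\le1/8$, take $\mathcal X_j=\{\pm t^{1/2}\}$, so that $t'=t$. With $\theta=2\pi t$ and $\sigma=\operatorname{sign}(xy)$, let $\Psi_j=1+\mathrm i\sigma\tan(\pi/4-\theta)$. A kernel $f_0+f_1\sigma$ has norm $\max\{|f_0|,|f_1|\}$. Hence $\Psi_j$ has norm one, and

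$$\chi(xy)\Psi_j(x,y)=\frac{1+\mathrm i\sigma}{\cos\theta+\sin\theta}$$

has norm $(1+\sin2\theta)^{-1/2}\le(1+8t)^{-1/2}$.

If $t>1/8$, let $N\ge2$ be the largest integer with $t':=(N^2-1)/(12N)\le t$. Consecutive values of this expression have ratio at most $16/9$, so $t'\ge t/2$. Take $N$ points with spacing $N^{-1/2}$, centred at zero, and $\Psi_j=1$. Up to unitary diagonal factors, $\chi(xy)$ is the discrete Fourier kernel. Its norm is $N^{-1/2}\le(1+t')^{-1/2}$.

Index the rows and columns by $\mathcal X=\prod_j\mathcal X_j$, with the uniform measure $\nu$, and set $A_{xy}=h\,x^Ty$. The nonzero eigenvalues of $A$ are $\mu t_j'$. Norms multiply under tensor products. Thus $\Psi=\prod_j\Psi_j$ has norm one and fixes constants, while $T(x,y)=\chi(x^Ty)\Psi(x,y)$ satisfies $\|T\|_\nu\le2^{-\ell/2}$.

*Part 2. The bound.* Let $\gamma=\|A-K\|_*/\mu$. Write $(K-A)_{xy}/h=p_x^Tq_y$, where $\|p_x\|^2$ and $\|q_y\|^2$ both have mean $\gamma$. Let $\alpha$ and $\beta$ be the indicators of $\|p_x\|^2\le4\gamma$ and $\|q_y\|^2\le4\gamma$. Each has mean at least $3/4$, and hence variance at most $3/16$. Splitting off the means gives

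$$|\mathbb E\,\alpha\beta\Psi|\ge\tfrac9{16}-\tfrac3{16}=\tfrac38 .$$

Since $x^Ty+p_x^Tq_y$ is an integer, $\Psi=T\chi(p_x^Tq_y)$. Lemma 3.1 with $D=1$ yields $3/8\le2^{-\ell/2}e^{8\pi\gamma}$, which implies $\gamma\ge(\ell-3)/73$.

For the floating-point statement, note that $\|x\|^2\le3\sum_jt_j$ on $\mathcal X$. The entries of $A'=A+2\mathbf 1\mathbf 1^T$ therefore lie in $[1,3]$. Also $\ell\le1/(2u)$. Define $\gamma,p,q,\alpha,\beta$ from $K-A'$. We may assume $\gamma\le\ell/73$. When $\alpha\beta=1$, we have $|K_{xy}-A'_{xy}|\le4\gamma u<1/2$. Then $K_{xy}\ge1/2$, and so $K_{xy}\in u\mathbb Z$. Integrality was needed only for these entries, so the same argument applies. ∎

### 3.3. Random Gram matrices

The matrices in Theorem 3.2 are structured and have order exponential in $d$. The same obstruction is present in random matrices of polynomial order. For $M\in\mathbb R^{m\times m}$, let

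$$\operatorname{dist}(M)=\min\{\|M-K\|_*:K\in\mathbb Z^{m\times m}\}.$$

**Theorem 3.3.** *There is an absolute constant $L_0$ with the following property. Let $m\ge2$, and let the rows of $X,Y\in\mathbb R^{m\times d}$ be independent $N(0,\operatorname{diag}(t_1,\dots,t_d))$ vectors. If $L:=\sum_{t_j\ge1}\log_2(1+t_j)\ge L_0$, then*

$$\mathbb E\operatorname{dist}(XY^T)\ge c\,m\min\{L,\ (mL)^{1/4},\ m^{1/2}\}.$$

The proof is in Appendix A. To interpret the result, let $A/h$ be the Gram matrix of $n=2m$ such vectors, so that $hXY^T$ is a submatrix of $A$. If $m\ge L^3$, the expected trace norm distance from $A$ to the grid is at least $c\mu L$. On the other hand, concavity of $\log\det$ gives $\mathbb E\ell\le\sum_j\log_2(1+t_j)$. Algorithm 2.1 is therefore optimal on average, up to a constant, whenever $m\ge L^3$ and $\sum_{t_j<1}t_j=O(L)$.

## 4. Entrywise error

Let $\rho(n,u)$ be the infimum of all $\epsilon$ such that every SPSD matrix $A$ of order $n$ has an approximation that satisfies (1.1) and

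$$|\widehat A_{ij}-A_{ij}|\le\epsilon\,(A_{ii}A_{jj})^{1/2}\qquad\text{for all }i,j .$$

Without the semidefiniteness requirement, $\epsilon=u$ would be attainable.

**Theorem 4.1.** *For all $n\ge2$,*

$$c\min\{un^{1/3},\,(u\log n)^{1/3},\,1\}\le\rho(n,u)\le C\min\{un^{1/2},\,(u\log n)^{1/3},\,1\}.\tag{4.1}$$

*If $n\le1/u$, then also $\rho(n,u)\ge cun^{1/2}$. In particular, up to absolute constants,*

$$\rho(n,u)\asymp\begin{cases}un^{1/2}&\text{if }n\le u^{-1},\\ \min\{(u\log n)^{1/3},1\}&\text{if }n/\log n\ge u^{-2}.\end{cases}$$

*The lower bounds hold already for correlation matrices with entries in $[1/2,1]$.*

For $\epsilon$ below an absolute constant and $n/\log^3n\ge\epsilon^{-6}$, (4.1) shows that the largest admissible $u$ is of order $\epsilon^3/\log n$. This is the bit count stated in the introduction.

### 4.1. Proof of the upper bound

The choice $\widehat A=0$ gives $\rho\le1$. Remove the zero rows and columns of $A$, and scale symmetrically by powers of two so that $1/4<A_{ii}\le1$. Let $h=2u$. Every element of $h\mathbb Z\cap[-2,2]$ is in $\mathbb F$, so it suffices to bound the absolute error of an SPSD grid approximation. The bound $Cun^{1/2}$ is (2.2).

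For the cube root we project and then round, as Alon and Klartag do [2, Section 4]. They store the norms separately, whereas we need a grid fine enough to preserve the diagonal as well. Let $\epsilon=(h\log n)^{1/3}$, which we may assume is at most $1/2$. The Johnson–Lindenstrauss lemma gives vectors $w_i\in\mathbb R^d$ with $d\le C\epsilon^{-2}\log n$ and $|w_i^Tw_j-A_{ij}|\le\epsilon$. Put

$$\widehat w_i=h^{1/2}\,\mathrm{SR}(h^{-1/2}w_i)=w_i+f_i .$$

The Gram matrix of the $\widehat w_i$ is SPSD and lies in $h\mathbb Z^{n\times n}$. We have $|f_i^Tf_j|\le hd\le C\epsilon$. By Hoeffding's inequality and a union bound, with probability at least $1/2$,

$$|w_i^Tf_j|\le C(h\log n)^{1/2}\le C\epsilon\qquad\text{for all }i,j.$$

The total error is at most $C\epsilon$. ∎

### 4.2. Proof of the lower bounds

We take the Gram matrix of a family of long vectors together with shortened copies of them. Entrywise accuracy and semidefiniteness force the long vectors to move almost rigidly, and force each short vector to follow its long partner. The Gram matrix of the short vectors is then approximated well in the trace norm, which Theorem 3.3 forbids.

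Let $V$ and $W$ have rows $v_1,\dots,v_m$ and $w_1,\dots,w_m$. We call $(\widehat V,\widehat W)$ an *$\epsilon$-copy* of $(V,W)$ if the Gram matrices of the two families of $2m$ rows differ by at most $\epsilon$ in every entry. The copy may have any number of columns.

**Lemma 4.2.** *Let the rows of $V$ and $W$ have norm at most one. Let $0<\theta\le1$, $h=u/2$, $n\ge8m$, and $\rho(n,u)<\epsilon\le1/4$. Then there is a $4\epsilon$-copy of $(V,W)$ such that*

$$\frac{h}{\theta^2m}\operatorname{dist}\!\left(\frac{\theta^2}{h}VW^T\right)\le\frac{\|\widehat V\widehat W^T-VW^T\|_*}{m}+16\left(\frac{\epsilon^{1/2}}{\theta}+\frac{\epsilon}{\theta^2}\right).\tag{4.2}$$

*Proof.* For each of the $4m$ vectors $z$ in the list $v_i,w_j,\theta v_i,\theta w_j$, form the two unit vectors

$$z^\pm=\left((1-\|z\|^2/4)^{1/2},\ \pm z/2\right).$$

Let $A$ be their Gram matrix, with one vector repeated to reach order $n$. Its entries lie in $[1/2,1]$. Choose $\widehat A$ satisfying (1.1) and $\|A-\widehat A\|_{\max}\le\epsilon$. Its entries are at least $1/4$, so they lie in $h\mathbb Z$.

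Since $\widehat A$ is SPSD, it is the Gram matrix of some vectors $\phi(z^\pm)$. Put $\widehat z=\phi(z^+)-\phi(z^-)$. As $z^+-z^-=(0,z)$, every inner product $\widehat z^{\,T}\widehat z'$ lies in $h\mathbb Z$ and is within $4\epsilon$ of $z^Tz'$. In particular, the vectors $\widehat v_i,\widehat w_j$ form a $4\epsilon$-copy. Expanding the squares gives

$$\|\widehat v_i\|^2\le2,\qquad\|\widehat{\theta v_i}-\theta\widehat v_i\|^2\le4\epsilon(1+\theta)^2\le16\epsilon,$$

and likewise for $w_j$. The integer matrix $K_{ij}=(\widehat{\theta v_i})^T(\widehat{\theta w_j})/h$ therefore satisfies

$$\|hK-\theta^2\widehat V\widehat W^T\|_*\le m\left(8\sqrt2\,\theta\epsilon^{1/2}+16\epsilon\right).$$

The triangle inequality gives (4.2). ∎

The rigidity of the long vectors is expressed by the next lemma, which is proved in Appendix B.

**Lemma 4.3.** *For every $\eta>0$ there are $\tau_0\in(0,1/20]$ and $m_0$ with the following property. Let $m\ge m_0$, $d\le m^{1/3}$, and*

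$$\tau:=\left(\frac{\log m}{96d}\right)^{1/2}\le\tau_0 .$$

*Let $X,Y\in\mathbb R^{m\times d}$ be independent standard Gaussian matrices, and put $V=X/(2\sqrt d)$ and $W=Y/(2\sqrt d)$. With probability at least $1-\eta$, all rows of $V$ and $W$ have norm at most one, and every $\tau_0\tau$-copy satisfies $\|\widehat V\widehat W^T-VW^T\|_*\le\eta m$.*

*Proof of the lower bounds in Theorem 4.1.* A correlation matrix with off-diagonal entries $1-u/2$ shows that $\rho\ge u/2$. This settles the cases in which $n$ or $1/u$ is bounded by an absolute constant. We assume that both are large, and set $m=\lfloor n/8\rfloor$ and $h=u/2$. We may also assume $\rho<1/4$.

*Part 1. The range $n\le1/u$.* Apply Theorem 3.3 with $L\ge\max\{m,L_0\}$, and reduce the entries modulo one. This gives a matrix $M\in[-1/2,1/2]^{m\times m}$ with $\operatorname{dist}(M)\ge c_1m^{3/2}$.

In Lemma 4.2 take $V=I$, $W=m^{-1/2}M^T$ and $\theta^2=hm^{1/2}$. The left-hand side of (4.2) is at least $c_1$. The first term on the right is at most $4\epsilon m^{1/2}\le4\epsilon/\theta^2$, because $hm\le1$. Thus $\epsilon\ge c\theta^2$. Letting $\epsilon$ decrease to $\rho$ gives $\rho\ge cun^{1/2}$.

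*Part 2. The bound (4.1).* Let $X,Y$ be standard Gaussian and $L_0\le d\le m^{1/3}$. Theorem 3.3 gives $\mathbb E\operatorname{dist}(XY^T)\ge c_2md$. Since $\operatorname{dist}(XY^T)\le\|X\|_F\|Y\|_F$, the second moment is at most $(md)^2$. By the Paley–Zygmund inequality,

$$\operatorname{dist}(XY^T)\ge c_2md/2\quad\text{with probability at least }c_2^2/4.\tag{4.3}$$

Fix $\eta=\min\{c_2/16,c_2^2/8\}$ in Lemma 4.3. Suppose that

$$C_1\log m\le d\le\min\{m^{1/3},1/(2u)\},\tag{4.4}$$

where $C_1$ is large enough to ensure $\tau\le\tau_0$ and $d\ge L_0$. Some realization of $X,Y$ then satisfies both (4.3) and the conclusion of Lemma 4.3.

Apply Lemma 4.2 to this realization with $\theta^2=4dh\le1$. Then $\theta^2VW^T/h=XY^T$, and the left-hand side of (4.2) is at least $c_2/8$. If $\rho<\epsilon\le\tau_0\tau/4$, the first term on the right is at most $c_2/16$, and hence $\epsilon\ge c\theta^2$. We conclude that, under (4.4),

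$$\rho(n,u)\ge c\min\{du,\ (d^{-1}\log m)^{1/2}\}.\tag{4.5}$$

Choose $d=\lfloor\min\{m^{1/3},(\log m)^{1/3}u^{-2/3}\}\rfloor$. If $u\log m\le c_3$ for a sufficiently small constant $c_3$, then (4.4) holds, and (4.5) gives

$$\rho(n,u)\ge c\min\{um^{1/3},(u\log m)^{1/3}\}.$$

If $u\log m>c_3$, run the same argument with the smaller value $m=\lfloor e^{c_3/u}\rfloor$. This gives $\rho\ge c$. ∎

## 5. Conclusions

We have determined the price of requiring a low precision matrix to remain semidefinite. Entrywise, the price for large matrices is two thirds of the digits and a further $\Theta(\log\log n)$ bits. In the trace norm, the optimal error for a given spectrum is of order $\mu\log\det(I+A/\mu)$, whether or not semidefiniteness is imposed. A low-rank semidefinite matrix computed in one pass attains it.

Some questions remain open. Our bounds on $\rho(n,u)$ do not match for $n$ between $u^{-1}$ and about $u^{-2}\log(1/u)$. We expect the upper bound to be the true order, and the main obstacle is the term $(mL)^{1/4}$ in Theorem 3.3. The pass in Corollary 2.2 is made in working precision, so it supplies a low precision copy for later use but is not itself made cheaper. Finally, we have not optimized the constants or tested the algorithm numerically.

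## Appendix A. Proof of Theorem 3.3

Lemma 3.1 does not apply directly, because the factors of the rounding error depend on the whole sample. We blur these factors and then condition on a few columns, which makes one row and one column almost independent. This use of the chain rule for mutual information comes from [3, 5].

Let $\nu=N(0,\operatorname{diag}(t_j))$ and $T(x,y)=\chi(x^Ty)$. In one dimension this kernel has norm at most one. By Plancherel's theorem, its norm is also at most the maximum of the density, which is $(2\pi t)^{-1/2}\le(1+t)^{-1/2}$ for $t\ge1$. Hence

$$\|T\|_\nu\le2^{-L/2}.\tag{A.1}$$

Take any $\gamma>0$ with $\mathbb E\operatorname{dist}(XY^T)\le\gamma m$, and set

$$\delta=\frac1{48},\qquad r=\left\lfloor\frac{\gamma^2}{\delta^2}\right\rfloor,\qquad\sigma^2=\frac{\delta^2}{\gamma},\qquad s=\frac{\gamma^2}{2\delta^2},\qquad k=\left\lceil\frac s{\delta^2}\right\rceil .$$

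If $k>m/2$, then $k\ge2$ and $m/2<k\le2s/\delta^2$. This gives $\gamma\ge cm^{1/2}$, as required. We therefore assume $k\le m/2$.

*Part 1. Blurred factors.* Let $K$ be a measurably chosen nearest integer matrix, and let $E=K-XY^T$. Truncating the SVD of $E$ gives $P,Q\in\mathbb R^{m\times r}$ with

$$\|P\|_F^2=\|Q\|_F^2\le\|E\|_*,\qquad\|E-PQ^T\|_F\le\|E\|_*/(r+1)^{1/2}.$$

Denote the rows of $X,Y,P,Q$ by $x_i,y_j,p_i,q_j$. Relabel the indices $i$ and $j$ by two independent uniformly random permutations. The $x_i$ and $y_j$ remain independent with law $\nu$, and the joint law of all variables becomes invariant under permutations of either index. Thus, for all $i$ and $j$,

$$\mathbb E\|p_i\|^2\le\gamma,\qquad\mathbb E\|q_j\|^2\le\gamma,\qquad\mathbb E|E_{ij}-p_i^Tq_j|\le\gamma/(r+1)^{1/2}\le\delta .$$

Obtain $\widetilde p$ from $p_1$, and $\widetilde q_j$ from $q_j$, by adding independent $N(0,\sigma^2I_r)$ vectors. Their expected squared norms are at most $\gamma+r\sigma^2\le2\gamma$, and

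$$\mathbb E(\widetilde p^{\,T}\widetilde q_j-p_1^Tq_j)^2\le2\sigma^2\gamma+r\sigma^4\le3\delta^2 .$$

Since $x_1^Ty_j+E_{1j}$ is an integer,

$$\mathbb E\left|T(x_1,y_j)\chi(\widetilde p^{\,T}\widetilde q_j)-1\right|\le2\pi(1+\sqrt3)\delta\le18\delta .\tag{A.2}$$

*Part 2. Conditioning.* We use two standard facts about the mutual information $\mathcal I$, measured in nats [9].

* If $g\sim N(0,\sigma^2I)$ is independent of $(v,U)$, then $\mathcal I(v+g;U)\le\mathbb E\|v\|^2/(2\sigma^2)$.
* If $z_1,z_2,\dots$ are independent, then $\sum_i\mathcal I(z_i;U)\le\mathcal I((z_i)_i;U)$.

Let $U_j=(y_l,\widetilde q_l)_{l<j}$. The first fact gives $\mathcal I((\widetilde q_l)_{l\le k};(X,Y))\le ks$. Since $X$ is independent of $Y$, it follows that $\mathcal I(X;U_{k+1})\le ks$. In the same way, $\mathcal I((y_l)_{l\ge j};U_j)\le ks$ for $j\le k$. The second fact and permutation invariance now give

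$$\mathcal I(x_1;U_{k+1})\le\frac{ks}m,\qquad\mathcal I(y_j;U_j)\le\frac{ks}{m-j+1}\le J:=\frac{2ks}m .\tag{A.3}$$

The first fact also gives $\mathcal I(\widetilde p;U_{k+1}\mid x_1)\le s$. By the chain rule,

$$\sum_{j=1}^k\mathcal I\big((x_1,\widetilde p);(y_j,\widetilde q_j)\mid U_j\big)=\mathcal I\big((x_1,\widetilde p);U_{k+1}\big)\le\frac{ks}m+s\le2s .$$

Fix an index $j$ whose term is at most $2s/k\le2\delta^2$, and put $U=U_j$. Given $U$, draw $(x,p)$ and $(y,q)$ independently from the conditional laws of $(x_1,\widetilde p)$ and $(y_j,\widetilde q_j)$. By Pinsker's inequality, this changes the joint law by at most $\delta$ in total variation. With (A.2), we obtain

$$|\mathbb E\,T(x,y)\chi(p^Tq)|\ge1-20\delta .\tag{A.4}$$

*Part 3. Truncation.* Let $f_U$ and $g_U$ be the conditional densities of $x$ and $y$ with respect to $\nu$. By (A.3), $\mathbb E\log f_U(x)\le J$. Since $-z\log z\le1$ on $[0,1]$, we get $\mathbb E(\log f_U(x))_+\le J+1$. The same holds for $g_U(y)$.

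Set $R=2\gamma/\delta$ and $D=e^{(J+1)/\delta}$. By Markov's inequality, each of the conditions

$$\|p\|^2\le R,\qquad f_U(x)\le D,\qquad\|q\|^2\le R,\qquad g_U(y)\le D$$

fails with probability at most $\delta$. Let $\alpha$ indicate the first two and $\beta$ the last two. Applying Lemma 3.1 conditionally on $U$, and using (A.1) and (A.4), we find

$$\tfrac12=1-24\delta\le2^{-L/2}\exp\left(\frac{J+1+4\pi\gamma}{\delta}\right).$$

As $J\le C(1+\gamma^4/m)$, this yields $L\le C(1+\gamma+\gamma^4/m)$. For $L_0$ large enough, it follows that $\gamma\ge c\min\{L,(mL)^{1/4}\}$. ∎

## Appendix B. Proof of Lemma 4.3

We first approximate each bilinear form $\tau x^TOy$, with $O$ orthogonal, by a kernel of bounded average magnitude. This turns entrywise control of the error into trace norm control on the ranges of $X$ and $Y$. Semidefiniteness then bounds the rest.

*Part 1. A test kernel.* Let $\nu=N(0,I_d)$, and consider Mehler's kernel

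$$M(x,z)=(1-\tau^2)^{-d/2}\exp\left(\frac{2\tau x^Tz-\tau^2\|x\|^2-\tau^2\|z\|^2}{2(1-\tau^2)}\right).$$

On $L^2(\nu)$ it multiplies Hermite polynomials of degree $l$ by $\tau^l$. Hence $\|M-1-\tau x^Tz\|_\nu=\tau^2$. For independent $x,z\sim\nu$, a Gaussian integral gives

$$\mathbb EM^3=(1-\tau^2)^{-d}(1-4\tau^2)^{-d/2}\le e^{4\tau^2d}=m^{1/24}.$$

Put $B=m^{1/8}$, $N=\min\{M,B\}$, and $R(x,z)=N(x,z)-1-\tau x^Tz$. Since $\mathbb E(M-N)\le\mathbb EM^3/B^2$, all functions $f,g$ bounded by one satisfy

$$|\mathbb Ef(x)g(z)R(x,z)|\le\tau^2+m^{-5/24}.\tag{B.1}$$

*Part 2. Passing to the sample.* Define

$$\zeta=\sup_{O^TO=I}\ \sup_{\alpha,\beta\in[-1,1]^m}\frac1{m^2}\sum_{i,j}\alpha_i\beta_jR(x_i,Oy_j).$$

We need a sampling estimate for the cut norm, in the spirit of [1], that is uniform in $O$.

For a fixed probability measure $\pi$, consider the functions $F(x)=\int\beta(y)R(x,Oy)\,d\pi(y)$, where $|\beta|\le1$ and $O$ is orthogonal. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle for the map $|\cdot|$ [15, Theorem 4.12] give

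$$\mathbb E\sup_F\Big(\frac1m\sum_i|F(x_i)|-\int|F|\,d\nu\Big)\le4\,\mathbb E\sup_F\Big|\frac1m\sum_i\sigma_iF(x_i)\Big| .$$

The last supremum is at most

$$\sup_z\Big|\frac1m\sum_i\sigma_i(N(x_i,z)-1)\Big|+\tau\,\Big\|\frac1m\sum_i\sigma_ix_i\Big\|\int\|y\|\,d\pi .$$

We have $N(x,z)=\int_0^B\mathbf 1\{M(x,z)>t\}\,dt$, and each set $\{x:M(x,z)>t\}$ is a Euclidean ball or is empty. Balls have VC dimension $d+1$, so the expected supremum of the signed averages of their indicators is at most $C(d/m)^{1/2}$ [21, Theorem 8.3.23 and its proof]. Therefore

$$\mathbb E\sup_F\Big(\frac1m\sum_i|F(x_i)|-\int|F|\,d\nu\Big)\le C\Big(B+\tau\int\|y\|\,d\pi\Big)\Big(\frac dm\Big)^{1/2}.\tag{B.2}$$

Apply (B.2) conditionally on $Y$, with $\pi$ the empirical measure of the $y_j$. Up to the stated error, this bounds $\mathbb E\zeta$ by

$$\mathbb E\sup_{O,\ |f|\le1}\frac1m\sum_j\Big|\int f(x)R(x,Oy_j)\,d\nu(x)\Big| .$$

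Since $R(x,Oy)=R(y,O^Tx)$, we can apply (B.2) again, now to the $y_j$ and with $\pi=\nu$. What remains is bounded by (B.1). Using $c\le\tau d^{1/2}\le B$ and $d\le m^{1/3}$, we arrive at

$$\frac{\mathbb E\zeta}\tau\le\tau+\frac{m^{-5/24}+CB(d/m)^{1/2}}\tau\le\tau+Cm^{-1/24}.\tag{B.3}$$

*Part 3. The error on the ranges of $X$ and $Y$.* The condition $\tau\le1/20$ implies $d\ge4\log m$. As $\mathbb P(\|x_i\|>2\sqrt d)\le e^{-d/2}$, all rows of $V$ and $W$ have norm at most one with probability at least $1-2/m$.

Let $\kappa=2m^{-1/3}$. By [10, Theorem II.13], all singular values of $X$ and $Y$ lie in $m^{1/2}[1-\kappa,1+\kappa]$ with probability at least $1-4\exp(-m^{1/3}/2)$. We work on these two events.

Let $(\widehat V,\widehat W)$ be any $\epsilon$-copy, where $\epsilon=\tau_0\tau$, and put $\Delta=\widehat V\widehat W^T-VW^T$. Then $|\Delta_{ij}|\le\epsilon$. Also $\Delta_{ij}$ is the inner product of $(\widehat v_i,v_i)$ and $(\widehat w_j,-w_j)$, which have squared norms at most three. Grothendieck's inequality [21, Theorem 3.5.1] states that replacing the scalars $\alpha_i,\beta_j$ by vectors of norm at most one increases the maximum of a bilinear form by a factor less than two. Hence

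$$\Big|\frac1{m^2}\sum_{i,j}\Delta_{ij}R(x_i,Oy_j)\Big|\le6\zeta .$$

Adding the averages of $R$ for $O$ and for $-O$, and using $N\ge0$, shows that $N(x_i,Oy_j)$ has average at most $2+2\zeta$. Since $\tau x^Tz=N-1-R$, we obtain

$$\frac\tau{m^2}\sum_{i,j}\Delta_{ij}\,x_i^TOy_j\le\epsilon(3+2\zeta)+6\zeta .$$

Maximizing over $O$ gives

$$\omega:=\frac{\|X^T\Delta Y\|_*}{m^2}\le3\tau_0+\frac{8\zeta}\tau .\tag{B.4}$$

*Part 4. The remaining error.* Let $P$ and $Q$ be the orthogonal projectors onto the ranges of $X$ and $Y$. For large $m$, we have $\|P\Delta Q\|_*\le\omega m/(1-\kappa)^2\le2\omega m$. Also $\|VW^T\|_*\ge(1-\kappa)^2m/4$. Consequently,

$$\|P\widehat V\|_F^2+\|Q\widehat W\|_F^2\ge2\|P\widehat V\widehat W^TQ\|_*\ge\tfrac12(1-\kappa)^2m-4\omega m .$$

The diagonal entries of the Gram matrix give

$$\|\widehat V\|_F^2+\|\widehat W\|_F^2\le\tfrac12(1+\kappa)^2m+2\epsilon m .$$

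Subtracting, we find

$$\|(I-P)\widehat V\|_F^2+\|(I-Q)\widehat W\|_F^2\le(2\kappa+2\epsilon+4\omega)m .$$

Finally, $\Delta=P\Delta Q+(I-P)\widehat V\widehat W^T+P\widehat V\widehat W^T(I-Q)$, so

$$\|\Delta\|_*/m\le2\omega+C(\kappa+\epsilon+\omega)^{1/2}.\tag{B.5}$$

By (B.3) and Markov's inequality, $\zeta/\tau\le2(\tau_0+Cm_0^{-1/24})/\eta$ with probability at least $1-\eta/2$. For small $\tau_0$ and large $m_0$, this event and the two events of Part 3 hold together with probability at least $1-\eta$. None of them depends on the copy. On their intersection, (B.4) and (B.5) give $\|\Delta\|_*\le\eta m$. ∎
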